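\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\SE}{\widehat{SE}}
\newcommand{\bc}{\mathrm{bc}}
\newcommand{\deferred}{\begin{proof}Given in Appendix~\ref{app}.\end{proof}}

\title[The V-fold jackknife without asymptotic linearity]{The V-fold jackknife
without asymptotic linearity: tail exponent, worst-case coverage, and valid
critical values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $V$-fold jackknife builds a confidence interval from $V$ leave-fold-out
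refits and a Student critical value. Li, Ertefaie and van der Laan (2026) proved
it valid for asymptotically linear estimators. Since jackknife variances are
conservative in expectation, one might hope that asymptotic normality nearly
suffices. We determine how much is lost. The worst case is taken over
permutation-invariant estimators that are asymptotically normal at a monotone
rate, with i.i.d.\ data, balanced folds, and $n\to\infty$ for each $V$. As the
critical value $t$ grows, the worst-case noncoverage is $t^{-1/(V-1)+o(1)}$, so
Student's tail exponent $V-1$ is replaced by its reciprocal. At Student critical
values, the worst-case coverage is $O(\sqrt{\log V/V})$, and at conventional
levels this order is exact for the bias-corrected interval. A critical value that
is valid for the whole class exists, but the smallest one is
$\exp\{\Theta(V/\log V)\}$. These rates are attained, at one distribution in a
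Gaussian location model with an ancillary covariate, by estimators that are
unbiased, exactly normal at every sample size, and arbitrarily close to
efficient. The matching guarantees follow from inequalities, valid on any sample
space, for the probability that all refits of a symmetric statistic agree.
\end{abstract}

\maketitle

\section{Introduction}

The $V$-fold jackknife is attractive when an estimator is expensive to compute
and hard to analyze. It needs only $V$ refits and no influence function.
\citet{LEV} show that its Studentized statistic has a $t_{V-1}$ limit whenever
the estimator is asymptotically linear, and they extend this to linear expansions
at slower rates. Estimators without such an expansion are left for separate
analysis (their Section~9.2).

For a complicated learning pipeline, asymptotic linearity may be as hard to
verify as the influence function is to derive. It is therefore natural to ask
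what remains if we only know that the estimator is asymptotically normal. There
are two reasons for optimism. A $t$-interval computed from fits on
\emph{disjoint} folds needs nothing more than normality. And by the inequality of
\citet{ES}, nonlinear terms bias the jackknife variance upward. One might expect
the interval to stay valid, perhaps after a modest increase of the critical value.

We show that this expectation is wrong and measure by how much. Throughout, the
data are i.i.d., the folds are balanced, and the worst case is over
permutation-invariant estimators that are asymptotically normal at a monotone
rate. There are three main results, summarized in Table~\ref{tab}.

First, for fixed $V$ the worst-case noncoverage at critical value $t$ is
$t^{-1/(V-1)+o(1)}$ as $t\to\infty$ (Theorem~\ref{thm:tail}). Adding folds makes
the Student tail lighter and the worst-case tail heavier. Second, the coverage of
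the nominal $95\%$ interval can be $O(\sqrt{\log V/V})$. For the bias-corrected
interval of \citet{LEV} this is the exact worst-case order
(Theorem~\ref{thm:cover}). Third, the smallest critical value that restores
validity at a given level is $\exp\{\Theta(V/\log V)\}$, with or without bias
correction (Theorem~\ref{thm:crit}).

The examples miss asymptotic linearity by very little. For any $\tau\in(0,1]$,
they can be chosen to equal the sample mean plus an independent
$\Normal(0,\tau^2/n)$ error. Thus the remainder condition $o_p(n^{-1/2})$ cannot
be relaxed to a remainder of size $\tau n^{-1/2}$, however small $\tau$ is, even
for regular, unbiased and exactly normal estimators.

\begin{table}[htbp]
\centering\small
\caption{Large-sample behavior of $V$-fold jackknife intervals at a fixed level
$1-\alpha$. The order in the middle row is exact for the bias-corrected interval
when $\alpha\le0.3$.}\label{tab}
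\begin{tabular}{lcc}
\toprule
 & Asymptotically & Asymptotically normal,\\
 & linear & worst case\\
\midrule
Noncoverage as $t\to\infty$ & $\asymp t^{-(V-1)}$ & $t^{-1/(V-1)+o(1)}$\\
Coverage at $t_{V-1,1-\alpha/2}$ & $1-\alpha$ & $O(\sqrt{\log V/V})$\\
Smallest valid critical value & $t_{V-1,1-\alpha/2}$ & $\exp\{\Theta(V/\log V)\}$\\
\bottomrule
\end{tabular}
\end{table}

Sections~\ref{sec:notation} and~\ref{sec:jack} set up the problem, and
Section~\ref{sec:main} states the main results. Section~\ref{sec:agree} develops
the inequalities behind the guarantees, and Section~\ref{sec:examples} constructs
the examples. Section~\ref{sec:disc} discusses limitations. All proofs are in
Appendix~\ref{app}.

\section{Related Work}

The $t_{V-1}$ limit goes back to \citet{Brillinger} for maximum likelihood, and
\citet{ShaoWu} prove consistency of delete-$d$ variance estimators under
conditions on the remainder of a linear expansion. \citet{LiWu} treat the
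delete-one jackknife with second-order remainders, assuming a linearization of
the leave-one-out perturbations. \citet{HeLam} show that the batched jackknife is
optimal among homogeneous, asymptotically unbiased intervals for a fixed number
of fits, assuming that the fits are \emph{jointly} asymptotically normal. We
assume only that each fit is asymptotically normal.

It has long been known that the jackknife can fail. \citet{Miller} gives
counterexamples, and \citet{Efron} shows that the delete-one variance estimator
is inconsistent for the median. Worst-case coverage has been studied for
jackknife prediction intervals \citep{BCRT} and for the cluster jackknife in
linear regression \citep{Hansen}. We know of no earlier result that determines
how the worst case over asymptotically normal estimators depends on $V$.

Our question turns out to be one about common randomness. \citet{MO} and
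\citet{MORSS} ask how often many parties, holding noisy copies of a string of
unbiased bits, can agree on one bit. \citet{BM} show that two parties with noise
rate $\varepsilon$ can agree on only $O(1/\varepsilon)$ bits with constant
probability. Their bound uses hypercontractivity, which fails on general sample
spaces because of rare values; see \citet{KLLM}. In our problem pairwise
agreement puts no bound on entropy. The bound comes from agreement of all $V$
refits, and its sharp order uses the symmetry of the estimator.

Several tools are borrowed. We use the inequality of \citet{LW} in the form given
by \citet{Finner}, a logarithmic energy estimate in the manner of \citet{Moser},
and a one-sided isoperimetric inequality of the type studied by \citet{Talagrand}
and \citet{BG}. Lemma~\ref{lem:overlap}(c) is a probabilistic version of the
equivalence between deletion and insertion codes \citep{Lev}. The examples use
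dithered quantization \citep{Schuchman} and its layered Gaussian version
\citep{Wilson}. The selector in Lemma~\ref{lem:steady}(a) is a Gaussian analogue
of the nearest-codeword rule of \citet{BM}.

\section{Notation}\label{sec:notation}

Let $O_1,\dots,O_n$ be i.i.d.\ from $P_0$ on an arbitrary measurable space
$\mathcal O$, and let $\psi_0=\Psi(P_0)$ be a real parameter. An
\emph{estimator} is a measurable, permutation-invariant function of the sample,
defined for each sample size. Write $\hat\Psi_n=\hat\Psi(P_n)$. We call the pair
$(P_0,\hat\Psi)$ \emph{asymptotically normal} if
\begin{equation}\label{eq:AN}
(\hat\Psi_n-\psi_0)/\lambda_n\Longrightarrow_d\Normal(0,1)
\quad\text{for some nonincreasing sequence }\lambda_n>0 .
\end{equation}
This covers $\lambda_n=\sigma/\sqrt n$ as well as slower rates.

Let $V\ge2$ divide $n$, and split the sample into $V$ folds of equal size,
independently of the data. Limits in $n$ are along multiples of $V$. Put
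\[
d=n/V,\qquad m=n-d,\qquad \rho=\sqrt{1-1/V},\qquad \gamma_V=\sqrt{\log V/V}.
\]
The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The
letters $c,C$ denote positive universal constants that may change between lines.
Subscripts indicate any other dependence.

\section{V-fold Jackknife Intervals}\label{sec:jack}

Let $\hat\Psi_{-v}$ be the estimate computed without fold $v$, and let $\bar\Psi$
be the average of these $V$ refits. The standard error and bias estimate of
\citet{LEV} can be written as
\[
\SE{}^2=\frac{V-1}{V}\sum_{v=1}^V(\hat\Psi_{-v}-\bar\Psi)^2,
\qquad \hat b=(V-1)(\bar\Psi-\hat\Psi_n).
\]
For a critical value $t$, their standard interval and the scalar case of their
bias-corrected band are
\[
I(t)=\hat\Psi_n\pm t\,\SE,\qquad I^{\bc}(t)=\hat\Psi_n\pm(t\,\SE+|\hat b|).
\]
Define the worst-case noncoverage and the smallest valid critical value by
\[
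\beta_V(t)=\sup\ \limsup_{n\to\infty}P\{\psi_0\notin I(t)\},
\qquad q_V(\alpha)=\inf\{t>0:\beta_V(t)\le\alpha\},
\]
where the supremum is over all pairs satisfying \eqref{eq:AN}. Define
$\beta^{\bc}_V\le\beta_V$ and $q^{\bc}_V\le q_V$ in the same way from $I^{\bc}$.

All our examples live in one model. An observation is $O=(X,W)$, where
$X\sim\Normal(\psi,1)$ and the ancillary covariate $W$ is an independent sequence
of i.i.d.\ standard normal variables. (Such a sequence can be generated from a
single uniform covariate.) The target is $\psi$, and $P_0$ has $\psi_0=0$. Call
an estimator \emph{$\tau$-Gaussian} if, for every $n$ and $\psi$,
\[
\sqrt n(\hat\Psi_n-\bar X_n)\sim\Normal(0,\tau^2)
\quad\text{independently of }X_1,\dots,X_n .
\]
Such an estimator has the exact law $\Normal(\psi,(1+\tau^2)/n)$. It is unbiased
and regular, and its efficiency is $1/(1+\tau^2)$.

\section{Worst-Case Properties of V-fold Jackknife}\label{sec:main}

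\subsection{Fixed $V$}

Under asymptotic linearity, the limiting noncoverage is of order $t^{-(V-1)}$.
Under \eqref{eq:AN} it still tends to zero uniformly as $t\to\infty$, but the
exponent is inverted.

\begin{theorem}[Tail exponent]\label{thm:tail}
\leavevmode
\begin{enumerate}
\item[(a)] For all $V\ge2$ and $t\ge2$,
\[
\beta_V(t)\le\frac1t+2\Big(\frac{\sqrt{8\log t}}{t}\Big)^{1/(V-1)} .
\]
\item[(b)] For each $\tau>0$ there is a $\tau$-Gaussian estimator such that, for
all $V\ge2$, all $n$ divisible by $V$ and all $t\ge2$,
\[
P_0\{\psi_0\notin I^{\bc}(t)\}\ge t^{-1/(V-1)}\exp\big(-C_{V,\tau}\sqrt{\log t}\big).
\]
\end{enumerate}
Hence, for fixed $V$, both $\beta_V(t)$ and $\beta_V^{\bc}(t)$ equal
$t^{-1/(V-1)+o(1)}$ as $t\to\infty$.
\end{theorem}
\deferred

The two exponents coincide only at $V=2$, when the refits use disjoint data.

\subsection{Large $V$}

We next hold the critical value fixed and let the number of folds grow.

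\begin{theorem}[Worst-case coverage]\label{thm:cover}
Let $t\ge1$.
\begin{enumerate}
\item[(a)] For each $\tau\in(0,1]$ there is a $\tau$-Gaussian estimator,
depending only on $t$ and $\tau$, such that for all $V\ge2$ and all $n$ divisible
by $V$,
\[
P_0\{\psi_0\in I(t)\}\le P_0\{\psi_0\in I^{\bc}(t)\}
\le C\big(\tau^{-1}+\sqrt{\log t}\big)\sqrt{\frac{\log V}{V}} .
\]
\item[(b)] For all $V\ge2$, $\;1-\beta_V^{\bc}(t)\ge c\sqrt{\log V/V}$.
\end{enumerate}
\end{theorem}
\deferred

For $\alpha\le0.3$ we have $1\le t_{V-1,1-\alpha/2}\le t_{1,1-\alpha/2}$. So the
worst-case coverage of the bias-corrected Student interval has exact order
$\gamma_V$. Because part (a) holds at every sample size, a single estimator has
coverage tending to zero along every sequence $V_n\to\infty$, however slowly it
grows.

\begin{remark}[Conservative variance, vanishing coverage]
Applied with folds as the independent units, the inequality of \citet{ES} gives
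$\E\,\SE{}^2\ge\rho^2\Var(\hat\Psi_{-1})$. For a $\tau$-Gaussian estimator the
right side equals $\Var(\hat\Psi_n)$. Thus the estimator in
Theorem~\ref{thm:cover}(a) is exactly normal and its jackknife variance is
conservative in expectation.
\end{remark}

The last result gives the cost of repairing the interval through its critical
value.

\begin{theorem}[Smallest valid critical value]\label{thm:crit}
For every $\alpha\in(0,1)$ there is $V_0(\alpha)$ such that, for
$V\ge V_0(\alpha)$,
\[
c\,(1-\alpha)^2\frac{V}{\log V}\ \le\ \log q_V^{\bc}(\alpha)\ \le\
\log q_V(\alpha)\ \le\ \frac{C}{\alpha^4}\,\frac{V}{\log V}.
\]
\end{theorem}
\deferred

Theorem~\ref{thm:tail}(a) alone gives only $\log q_V(\alpha)=O(V)$. Gaining the
factor $\log V$ is the main technical step of the paper.

\section{Agreement of Leave-Fold-Out Fits}\label{sec:agree}

The interval fails at a large critical value only if the refits nearly coincide.
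After rounding, this becomes a question about discrete statistics. A
\emph{label} is a measurable, permutation-invariant map $f$ from $\mathcal O^m$
to a countable set. Let $S_\ell$ be the event that $f$ equals $\ell$ on all $V$
leave-fold-out samples, and put
\[
u=u(f)=\sum_\ell P(S_\ell),\qquad p=p(f)=\max_\ell P\{f(O_1,\dots,O_m)=\ell\}.
\]
So $u$ is the probability of unanimity and $\log(1/p)$ is the min-entropy of the
label.

\begin{theorem}[Entropy versus unanimity]\label{thm:agree}
For every $P_0$, every $V\ge2$ and every label $f$:
\begin{enumerate}
\item[(a)] $u\le p^{1/(V-1)}$;
\item[(b)] if $d\ge V$, then $u^4\log(1/p)\le CV/\log V$;
\item[(c)] if $d\ge V$, $f$ is binary and $p\le2/3$, then $1-u\ge c\gamma_V$.
\end{enumerate}
\end{theorem}
\deferred

Part (b) says that only $O(V/\log V)$ random bits can survive, with constant
probability, the deletion of each fold in turn. Lemma~\ref{lem:steady} below
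shows that (b) and (c) have the right order in $V$, and that (a) is sharp up to a
factor $16V$. Agreement of two refits would not be enough. A finely rounded sample
minimum can have any entropy, yet two refits agree with probability at least
$1-2/V$.

To prove (b), let $\mathcal F_j$ be generated by the first $j$ folds, and set
\[
B_k=\sum_\ell\E\big[P(S_\ell\mid\mathcal F_{V-k})^2\big],\qquad 0\le k\le V-1 .
\]
This is the probability that a sample, and a copy of it with $k$ folds redrawn,
are both unanimous for the same value. We bound it in both directions. High
entropy makes $B_k$ small once $k$ is a large multiple of $V/\log(1/p)$.

\begin{lemma}[High entropy forces sensitivity]\label{lem:upper}
If $p<1$ and $0\le k\le V-1$, then
\[
B_k\le\max\Big\{\sqrt p,\ \frac{8V}{(k+1)\log(1/p)}\Big\}.
\]
\end{lemma}
\deferred

On the other hand, a symmetric label that often survives the deletion of every
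single fold must often survive the redrawing of order $\log V$ folds at once.

\begin{lemma}[Unanimity forces stability]\label{lem:lower}
If $u>0$ and $d\ge V\ge(9/u)^8$, then $B_k\ge u^2/72$ for
$k=\lfloor u^2\log V/576\rfloor$.
\end{lemma}
\deferred

\section{Construction of the Examples}\label{sec:examples}

The examples round the sample mean to a randomly shifted lattice. The random
shift makes the rounding error independent of the $X_i$. We compute the lattice
from the covariates in such a way that deleting a fold often barely moves it.

\subsection{Steady selectors}

On a sample of any size $k$, a \emph{score} is $k^{-1/2}$ times the sum of one
coordinate of $W$, and $y=k^{-1/2}\sum_iX_i$. Distinct ingredients below use
disjoint sets of coordinates of $W$, so they are independent. Ties and other null
events are resolved by a fixed symmetric rule. Define:
\begin{itemize}
\item $S$, the sign of a score;
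\item $N$, the index of the first positive term in a sequence of scores, so that
$P(N=j)=2^{-j}$;
\item $\Lambda_K$, the index of the largest of $K\ge2$ scores;
\item $\Lambda_K^*=\operatorname{argmax}_{l\le K}\min_iE_{il}$, where the $E_{il}$
are standard exponential variables obtained from $K\ge2$ coordinates of $W_i$.
\end{itemize}
Both $\Lambda_K$ and $\Lambda^*_K$ are uniform on $\{1,\dots,K\}$. Call a
statistic \emph{steady} on the event that it has the same value on the full
sample and on all $V$ leave-fold-out samples.

\begin{lemma}[Steady selectors]\label{lem:steady}
For all $V\ge2$ and all $n$ divisible by $V$:
\begin{enumerate}
\item[(a)] $\Lambda_K$ fails to be steady with probability at most
$C\gamma_V\sqrt{\log K}$, and $S$ and $N$ fail to be steady with probability at
most $C\gamma_V$;
\item[(b)] $\Lambda_K^*$ is steady with probability at least
$K^{-1/(V-1)}/(16V)$.
\end{enumerate}
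\end{lemma}
\deferred

\subsection{Two exactly normal estimators}

Let $[y]_{H,D}$ be the point of the lattice $H(\mathbb Z+D)$ nearest to $y$. If
$D$ is uniform on an interval of length one, then for fixed $y$ and $H>0$,
\begin{equation}\label{eq:dither}
[y]_{H,D}-y\ \text{ is uniform on }(-H/2,H/2).
\end{equation}

\emph{Estimator I.} The $\Normal(0,\tau^2)$ density exceeds $1/(8\tau)$ on
$(-\tau,\tau)$. Hence $\Normal(0,\tau^2)=\frac14\mathrm{Unif}(-\tau,\tau)+\frac34\mu$
for a probability measure $\mu$, with quantile function $F_\mu^{-1}$. Take a score
$G$ and set
\[
\sqrt n\,\hat\Psi_n=
\begin{cases}
y+F_\mu^{-1}(\Phi(G)), & N\le2,\\
[y]_{2\tau,A}, & N\ge3,
\end{cases}
\qquad A=\frac{\Lambda_K^*-1+\Phi(G)}{K},\quad K=2^{N^2}.
\]
Given $N$, the variable $A$ is uniform on $(0,1)$, and $P(N\ge3)=1/4$. By
\eqref{eq:dither}, this estimator is $\tau$-Gaussian.

\emph{Estimator II.} Fix $K\ge2$, take a score $G$, and set
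\[
D=S\,2^{-N-1}\Big(1+\frac{\Lambda_K-1+\Phi(G)}{K}\Big).
\]
Then $D$ is uniform on $(-1/2,1/2)$. Build an independent copy $D'$ from
$S',N',\Lambda_K',G'$. With $F_3$ the distribution function of $\chi_3$, set
\[
\sqrt n\,\hat\Psi_n=[y]_{H,D},\qquad H=2\tau F_3^{-1}(D'\bmod1).
\]
A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on
$(-1,1)$. Therefore $\chi_3$ times an independent $\mathrm{Unif}(-1,1)$ variable
is standard normal. By \eqref{eq:dither}, this estimator is also $\tau$-Gaussian.

\section{Discussion}\label{sec:disc}

\subsection{Implications for the choice of $V$}

Under asymptotic linearity, more folds give a shorter interval and cost only
computation. Under normality alone, more folds also weaken the worst-case
guarantee, and no practical critical value compensates when $V$ is large. The
cause is the overlap between refits. Fits on the $V$ disjoint folds are
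independent, so the ordinary $t$-interval centered at their average has limiting
coverage $1-\alpha$ under \eqref{eq:AN}; see \citet{IM}. That interval gives up
the full-sample estimator as its center.

\subsection{Scope and limitations}

The examples are artificial, and their failure is proved at the single value
$\psi_0=0$. They show what can be deduced from normality, regularity and
near-efficiency. They do not show that any estimator in common use fails, and
they are consistent with the theorems of \citet{LEV}. We have not optimized the
constants, so the rates should not be read as numerical statements about $V=10$
or $20$.

Two questions remain open. The guarantee in Theorem~\ref{thm:cover}(b) is proved
only for $I^{\bc}$, so the worst-case coverage of $I$ at a fixed critical value
could be of smaller order. Also, the two sides of Theorem~\ref{thm:crit} match in
$V$ but not in $\alpha$.

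\appendix

\section{Proofs}\label{app}

The proofs for Section~\ref{sec:main} use Theorem~\ref{thm:agree} and
Lemma~\ref{lem:steady}, which are proved independently afterwards.

\subsection*{Proofs for Section~\ref{sec:main} (Worst-Case Properties)}

We start with three facts. First, the deviations $\hat\Psi_{-v}-\bar\Psi$ sum to
zero, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:range}
|\hat\Psi_{-v}-\bar\Psi|\le\SE\qquad\text{for every }v .
\end{equation}

Second, let $u_V(h)$ be the supremum of $u(f)$ over all $P_0$, all $d\ge V$ and
all labels with $p(f)\le h$. Then, for $t\ge2$,
\begin{equation}\label{eq:reduce}
\beta_V(t)\le 1/t+2u_V(h),\qquad h=\sqrt{8\log t}\,/\,t .
\end{equation}
Indeed, by \eqref{eq:AN} the event $|\hat\Psi_n-\psi_0|>\lambda_n\sqrt{2\log t}$
has limiting probability at most $1/t$. Off this event, $\psi_0\notin I(t)$
implies $\SE<h\lambda_n/2\le h\lambda_m/2$. By \eqref{eq:range}, the numbers
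$\xi_v=(\hat\Psi_{-v}-\psi_0)/\lambda_m$ then have range less than $h$. So one of
the two labels $\lfloor\xi/(2h)\rfloor$ and $\lfloor(\xi+h)/(2h)\rfloor$ is
unanimous. The distribution function of $\xi_v$ converges uniformly to $\Phi$.
Hence both labels have $p\le2h/\sqrt{2\pi}+o(1)$, which is less than $h$ for
large $n$. This proves \eqref{eq:reduce}.

Third, suppose that $\hat\Psi_n\ne0$ and
$\sqrt m\,\hat\Psi_{-v}=(1+e_v)\sqrt n\,\hat\Psi_n$ for all $v$, and let $\bar e$
be the average of the $e_v$. Since $m/n=\rho^2$, $(V-1)(1/\rho-1)\le1/2$ and
$(V-1)/\rho\le V$,
\[
\SE=|\hat\Psi_n|\Big\{\sum_v(e_v-\bar e)^2\Big\}^{1/2},\qquad
|\hat b|\le|\hat\Psi_n|\big(\tfrac12+V|\bar e|\big).
\]
Therefore
\begin{equation}\label{eq:miss}
t\Big\{\sum_v(e_v-\bar e)^2\Big\}^{1/2}+V|\bar e|<\tfrac12
\quad\text{implies}\quad 0\notin I^{\bc}(t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
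Part (a) follows from \eqref{eq:reduce} and Theorem~\ref{thm:agree}(a).

For (b), use Estimator I. Let $j\ge3$ be the least integer with
$K=2^{j^2}>16tV$. Then $j\le C_V\sqrt{\log t}$ and $K\le4^j\cdot16tV$. Consider
three independent events.
\begin{enumerate}
\item[(i)] $N$ is steady with value $j$. This has probability at least $2^{-Vj}$,
since it suffices to prescribe the signs of the $V$ fold sums of the first $j$
scores.
\item[(ii)] $\Lambda_K^*$ is steady with value in $(K/4,3K/8]$. By symmetry and
Lemma~\ref{lem:steady}(b), this has probability at least $K^{-1/(V-1)}/(128V)$.
\item[(iii)] $|y|<\tau/4$ on the full sample and on all leave-fold-out samples.
This has a positive probability that depends only on $V$ and $\tau$.
\end{enumerate}
On their intersection, each of the $V+1$ samples has $A\in(1/4,3/8)$ and
$|y-2\tau A|<\tau$, so $[y]_{2\tau,A}=2\tau A$. The values of $A$ on these samples
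differ by at most $1/K$, so $|e_v|\le4/K$. The left side of \eqref{eq:miss} is
then at most $8tV/K<1/2$. Multiplying the three probabilities proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
(a) Use Estimator II with $K=\lceil C_0t\rceil$, where the universal constant
$C_0\ge2$ is chosen below. Write $\sqrt n\,\hat\Psi_n=H(J+D)$, where $J$ is the
integer nearest to $y/H-D$.

\emph{Step 1: the effect of deleting a fold on a score.} Let $Z_1,\dots,Z_V$ be
the standardized fold sums of a score, with average $\bar Z$. Its full-sample
value is $G=\sqrt V\bar Z$, and its value without fold $v$ is
\begin{equation}\label{eq:score}
G_{-v}=\rho G+\varepsilon_v,\qquad \varepsilon_v=-(Z_v-\bar Z)/\sqrt{V-1}.
\end{equation}
The vector $(\varepsilon_v)$ is independent of $G$ and sums to zero. Moreover
$\varepsilon_v\sim\Normal(0,1/V)$ and
$(V-1)\sum_v\varepsilon_v^2\sim\chi^2_{V-1}$. In particular
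$\E\max_v|\varepsilon_v|\le C\gamma_V$. Under $P_0$ the same holds for $y$. Write
$\varepsilon_v,\varepsilon_v',\varepsilon_v''$ for the perturbations of $G,G',y$.
We also use
\begin{equation}\label{eq:shrink}
\sup_x|\Phi(\rho x)-\Phi(x)|\le(1-\rho)\sup_x|x|\Phi'(\rho x)\le1/V .
\end{equation}

\emph{Step 2: the discrete parts.} Let $\mathcal A$ be the event that
$S,N,\Lambda_K,S',N',\Lambda_K'$ are all steady. By Lemma~\ref{lem:steady}(a),
$P(\mathcal A^c)\le C\gamma_V\sqrt{\log K}$.

\emph{Step 3: the continuous parts move slowly.} Freeze these six statistics and
an integer $J$. Regard $D$ and $H$ as functions of
$(a,a')=(\Phi(G),\Phi(G'))\in(0,1)^2$. Then $D$ is affine in $a$, with slope at
most $|D|/K$ in absolute value, and $|J+D|\ge|D|>0$. So the first two derivatives
of $\log|J+D|$ are at most $1/K$ in absolute value. The same is true of
$\log|D'|$ as a function of $a'$.

Next, $\log H$ has bounded first and second derivatives as a function of
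$s=\log|D'|$. To see this, note that $\log\chi_3$ has density
$\pi(z)\propto\exp(3z-e^{2z}/2)$. Let $\Pi$ be its distribution function below
the median and its survival function above the median. Then $z=\log(H/2\tau)$
solves $\Pi(z)=e^s$, on the branch fixed by $S'$. Hence
\[
|z'(s)|=\Pi/\pi,\qquad |z''(s)|\le\Pi/\pi+(\Pi/\pi)^2\,|3-e^{2z}| .
\]
Both are bounded, because $\Pi/\pi\to1/3$ as $z\to-\infty$ and
$\Pi/\pi\sim e^{-2z}$ as $z\to\infty$. We conclude that all first and second
derivatives of $\log H$ and of $\log|H(J+D)|$ with respect to $(a,a')$ are at
most $C/K$ in absolute value.

\emph{Step 4: the lattice index.} Put
$R=1/V+\max_v(|\varepsilon_v|+|\varepsilon'_v|+|\varepsilon''_v|)$. On
$\mathcal A$, Steps 1 and 3 give
\[
|D_{-v}-D|\le R,\qquad|\log(H_{-v}/H)|\le C\min(R,1),\qquad|y_{-v}-y|\le(1+|y|)R .
\]
So deleting any fold changes $y/H-D$ by at most $\eta=CR\{1+(1+|y|)/H\}$. The
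variables $D,y,H,R$ are independent, and $D$ is uniform on an interval of length
one. Also $\E(1/\chi_3)<\infty$. Therefore
\[
P(\mathcal A,\ J\text{ is not steady})\le2\E\eta\le C\gamma_V/\tau .
\]

\emph{Step 5: the interval misses zero.} Let
$Q=\sum_v(\varepsilon_v^2+\varepsilon_v'^2)$. It has mean $2$ and variance
$4/(V-1)$, so $P(Q>8)\le1/V$. Suppose that $\mathcal A$ holds, $J$ is steady and
$Q\le8$. Let $\theta(g,g')$ be the value of $H(J+D)$ at $(\Phi(g),\Phi(g'))$,
divided by its full-sample value. By Step 3, the first and second derivatives of
$\theta$ are bounded by $C/K$ on $\mathbb R^2$. In the notation of
\eqref{eq:miss},
\[
e_v=\theta(\rho G+\varepsilon_v,\rho G'+\varepsilon_v')-1 .
\]
By Step 3 and \eqref{eq:shrink}, the number $e_0=\theta(\rho G,\rho G')-1$
satisfies $|e_0|\le C/(KV)$. Expand $\theta$ around $(\rho G,\rho G')$. The
linear terms sum to zero over $v$, so
\[
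\sum_{v=1}^V(e_v-\bar e)^2\le\sum_{v=1}^V(e_v-e_0)^2\le\frac{CQ}{K^2},\qquad
|\bar e|\le|e_0|+\frac{CQ}{KV}.
\]
The left side of \eqref{eq:miss} is thus at most $Ct/K$, which is less than $1/2$
if $C_0$ is large enough. Adding the three exceptional probabilities proves (a).

(b) By \eqref{eq:range}, $|\hat\Psi_{-v}-\hat\Psi_n|\le\SE+|\hat b|$. So for
$t\ge1$, the interval $I^{\bc}(t)$ contains every refit. It therefore contains
$\psi_0$ whenever the label $f=\Ind\{\hat\Psi_m>\psi_0\}$ is not unanimous. By
\eqref{eq:AN}, $p(f)\to1/2$, so Theorem~\ref{thm:agree}(c) applies for all large
$n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Suppose $\beta^{\bc}_V(t)\le\alpha$, and let $t'=\max(t,1)$.
Theorem~\ref{thm:cover}(a) with $\tau=1$ gives
$1-\alpha\le C(1+\sqrt{\log t'})\gamma_V$. If $V$ is so large that
$C\gamma_V\le(1-\alpha)/2$, then $t'=t$ and $\log t\ge c(1-\alpha)^2V/\log V$.

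For the upper bound, $h\le t^{-1/2}$ in \eqref{eq:reduce} once $t$ exceeds a
universal constant. Theorem~\ref{thm:agree}(b) then gives
\[
\beta_V(t)\le\frac1t+C\Big(\frac{V}{\log V\,\log t}\Big)^{1/4}.
\]
This is at most $\alpha$ when $\log t$ is a large enough universal multiple of
$\alpha^{-4}V/\log V$.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:agree} (Agreement of Leave-Fold-Out Fits)}

Write $x=(O_1,\dots,O_n)$, and let $x_J$ be the subsample indexed by $J$. Let
$(F_1,\dots,F_V)$ be a uniformly random balanced partition, independent of $x$.
Define
\[
g_\ell(x)=P\{f(x_{F_1^c})=\ell\mid x\},\qquad
s_\ell(x)=P\{f(x_{F_v^c})=\ell\text{ for all }v\mid x\},
\]
and put $\kappa=\E\sum_\ell s_\ell(1-g_\ell)$. These functions are symmetric in
$x$, with $s_\ell\le g_\ell$ and $\sum_\ell g_\ell=1$. By exchangeability, for
every bounded symmetric $w$ and every fixed $J$ of size $m$,
\begin{equation}\label{eq:exch}
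\E[\Ind_{S_\ell}w]=\E[s_\ell w],\qquad
\E\sum_\ell s_\ell(x)\Ind\{f(x_J)\ne\ell\}=\kappa .
\end{equation}
In particular $\E\sum_\ell s_\ell=u$.

\begin{lemma}\label{lem:overlap}
\leavevmode
\begin{enumerate}
\item[(a)] $\kappa\le2/V$.
\item[(b)] If $f$ takes values in $\{0,1\}$ and $V\ge8$, then
$\kappa\le8(1-u)/V$.
\item[(c)] If $x'$ is obtained from $x$ by redrawing a fixed set of at most $d$
coordinates, then $\E\sum_{\ell\ne\ell'}s_\ell(x)s_{\ell'}(x')\le2\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x$, and let $N_\ell$ count the $v$ with $f(x_{F_v^c})=\ell$. The pair
$(F_1,F_2)$ is a uniformly random ordered pair of disjoint $d$-sets, that is, an
edge of the Kneser graph. The random walk on this graph has eigenvalues
$(-1)^i\binom{n-d-i}{d-i}/\binom{n-d}{d}$, $1\le i\le d$, on functions of mean
zero \citep{Lovasz}. These are at most $d/(n-d)=1/(V-1)$ in absolute value.
Hence, given $x$,
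\[
\E N_\ell=Vg_\ell,\qquad\Var N_\ell\le2Vg_\ell(1-g_\ell).
\]
Chebyshev's inequality for the event $N_\ell=V$ gives
$s_\ell(1-g_\ell)\le2g_\ell/V$. Summing over $\ell$ proves (a).

For (b), suppose without loss of generality that $g=g_1(x)\le1/2$. Put
$z=Vg/(Vg+2)$, so that $z\ge g$. The second moment method gives
$1-s_0=P(N_1>0\mid x)\ge z$. Also $s_1\le4g/V\le z/2$. Thus $1-s_0-s_1\ge z/2$,
while
\[
s_0g+s_1(1-g)\le\frac{2g}{Vg+2}+\frac{2g}{V}\le\frac{4z}{V}.
\]
Taking expectations proves (b).

For (c), choose $J$ of size $m$ with $x_J=x'_J$. If $\ell\ne\ell'$, then $f(x_J)$
differs from at least one of them. Apply \eqref{eq:exch} to $x$ and to $x'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Write $\Ent(Y)=\E[Y\log Y]-\E Y\log\E Y$. We need one elementary bound. If
$0\le R\le b$ and $\E R=\mu>0$, then
\begin{equation}\label{eq:ent}
\Ent(R^2)\le\E\big[R^2\log(R^2/\mu^2)-R^2+\mu^2\big]\le2\{1+\log(b/\mu)\}\Var R .
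\end{equation}
The first inequality holds because $z\log z-z+1\ge0$ at $z=\E R^2/\mu^2$. The
second is Taylor's theorem at $s=1$ for $s^2\log s^2-s^2+1$, whose second
derivative is $4(1+\log s)$.

Fix $\ell$ with $q=P(S_\ell)>0$, and let $a=P(f=\ell)\ge q$. Define the
martingales
\[
r_j=P(S_\ell\mid\mathcal F_j)\quad(0\le j\le V),\qquad
a_j=P(f=\ell\text{ without fold }V\mid\mathcal F_j)\quad(0\le j<V).
\]
On $S_\ell$, the label computed without fold $j+1$ equals $\ell$. The conditional
probability of the latter event given $\mathcal F_{j+1}$ is $a_j$. Hence
\[
r_{j+1}\le a_j,\qquad\text{and so also}\qquad r_j\le a_j .
\]
Put $w_j=1+\max\{\log(a_i/r_i):i\le j,\ r_i>0\}$. This sequence is adapted,
nondecreasing and at least $1$. For $s>0$, let $T$ be the first $i<V$ with
$a_i>e^sr_i$, and $T=\infty$ if there is none. By optional stopping,
\[
P(S_\ell,\ w_{V-1}>1+s)\le\E[r_T;\,T<V]\le e^{-s}\E[a_T;\,T<V]\le e^{-s}a .
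\]
Thus $\E[\Ind_{S_\ell}w_{V-1}]\le q+a\le2a$. This also shows that $w_jr_j^2$ and
$w_jr_{j+1}^2$ are integrable.

The entropy of a function of independent variables is at most the sum of its
expected entropies in the individual variables \citep[Chapter~4]{BLM}. The
function $r_{j+1}$ is symmetric in the first $j+1$ folds, so these $j+1$ terms
are equal. Applying \eqref{eq:ent} given $\mathcal F_j$, with $b=a_j$, gives
\[
\frac{\Ent(r_{j+1}^2)}{j+1}\le2\E\big[w_j\Var(r_{j+1}\mid\mathcal F_j)\big]
=2\E\big[w_j(r_{j+1}^2-r_j^2)\big].
\]
(On $\{r_j=0\}$ the conditional entropy and variance both vanish.) Summation by
parts gives $\sum_{j<V}w_j(r_{j+1}^2-r_j^2)\le w_{V-1}r_V^2=w_{V-1}\Ind_{S_\ell}$.
Restoring the index $\ell$ and summing over it, we obtain
\begin{equation}\label{eq:entsum}
\sum_{j=1}^V\frac1j\sum_\ell\Ent(r_{\ell,j}^2)\le4 .
\end{equation}

For a lower bound, let $b=\E r_j^2$. Jensen's inequality under the density
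$r_j^2/b$ gives $\E[r_j^2\log r_j]\ge b\log(b/q)$, so
$\Ent(r_j^2)\ge b\log(b/q^2)$. Since $\sum_\ell P(S_\ell)^2\le p$, the log-sum
inequality yields
\[
\sum_\ell\Ent(r_{\ell,j}^2)\ge B_{V-j}\log(B_{V-j}/p).
\]
For $j\ge V-k$ we have $B_{V-j}\ge B_k$. If $B_k>\sqrt p$, each of these $k+1$
values of $j$ contributes at least $B_k\log(1/p)/(2V)$ to \eqref{eq:entsum}. The
other terms are nonnegative, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
We construct functions $w_\ell$ that are large on $S_\ell$ and have total
Dirichlet energy $O(V/\log V)$. Let $Q_t$ be the Markov semigroup that redraws
each coordinate of $x$ independently with probability $1-e^{-t}$. It is
self-adjoint and preserves symmetry. Its Dirichlet form is
\[
\mathcal E(w,w')=\frac12\sum_{i=1}^n\E\big[\{w(x)-w(x^{(i)})\}\{w'(x)-w'(x^{(i)})\}\big],
\]
where $x^{(i)}$ has coordinate $i$ redrawn. For $0\le t\le t_0=1/(4V)$, put
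\[
z_\ell=Q_ts_\ell,\qquad w_\ell=\zeta(z_\ell),\qquad
\zeta(z)=\frac{\log(1+z\sqrt V)}{L},\qquad L=\log(1+\sqrt V).
\]
Then $0\le w_\ell\le1$ and $L\ge\frac12\log V>\sqrt6$.

\emph{Step 1: the $w_\ell$ barely overlap.} The number of coordinates redrawn by
$Q_{2t}$, or by $Q_t$, is binomial with mean at most $d/2$. By Chebyshev's
inequality it exceeds $d$ with probability at most $2/d\le2/V$. By
Lemma~\ref{lem:overlap}(a) and (c),
\[
\E\sum_{\ell\ne\ell'}z_\ell z_{\ell'}=\sum_{\ell\ne\ell'}\E[s_\ell\,Q_{2t}s_{\ell'}]\le6/V .
\]
Let $Z=\sum_\ell z_\ell-\max_\ell z_\ell$. Then
$Z^2\le\sum_{\ell\ne\ell'}z_\ell z_{\ell'}$, so $\E Z\le\sqrt{6/V}$. Bound the
largest $w_\ell$ by $1$ and the others by $z_\ell\sqrt V/L$. This gives
\begin{equation}\label{eq:mass}
\E\sum_\ell w_\ell^2\le\E\sum_\ell w_\ell\le1+\sqrt6/L\le2 .
\end{equation}

\emph{Step 2: the energy is small at some time.} For $a,b>0$ we have
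$(a-b)^2/(ab)\ge\log^2(a/b)$. Taking $a=z+V^{-1/2}$ and $b=z'+V^{-1/2}$ shows that
\[
-\{\zeta'(z)-\zeta'(z')\}(z-z')\ge L\{\zeta(z)-\zeta(z')\}^2 .
\]
Hence
$\frac{d}{dt}\E w_\ell=-\mathcal E(\zeta'(z_\ell),z_\ell)\ge L\,\mathcal E(w_\ell,w_\ell)$.
Integrate over $[0,t_0]$, sum over $\ell$ and use \eqref{eq:mass}. There is a
$t\le t_0$, which we now fix, with
\begin{equation}\label{eq:energy}
\sum_\ell\mathcal E(w_\ell,w_\ell)\le8V/L .
\end{equation}

\emph{Step 3: $w_\ell$ is large on most of $S_\ell$.} Let
$\tilde s_\ell=s_\ell\Ind\{z_\ell<V^{-1/4}\}$. Then
\[
\sum_\ell\E[\tilde s_\ell\,Q_t\tilde s_\ell]\le\sum_\ell\E[\tilde s_\ell z_\ell]\le V^{-1/4}.
\]
The quantity $\E[\tilde s_\ell\,Q_t\tilde s_\ell]$ is the average of
$\E[\E(\tilde s_\ell\mid x_J)^2]$ over the random set $J$ of retained
coordinates. We have $|J|\ge m$ with probability at least $1/2$, and
$\tilde s_\ell$ is symmetric. So, with $[m]=\{1,\dots,m\}$,
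\[
\sum_\ell\E\big[\E(\tilde s_\ell\mid x_{[m]})^2\big]\le2V^{-1/4}.
\]
By \eqref{eq:exch} and the Cauchy--Schwarz inequality,
\[
\sum_\ell\E\tilde s_\ell\le\kappa+\sum_\ell\E\big[\E(\tilde s_\ell\mid x_{[m]})\Ind\{f(x_{[m]})=\ell\}\big]
\le\frac2V+\sqrt2\,V^{-1/8}\le3V^{-1/8}\le\frac u3 .
\]
Since $\zeta(V^{-1/4})\ge1/2$, it follows that
$\sum_\ell\E[\Ind_{S_\ell}w_\ell]=\sum_\ell\E[s_\ell w_\ell]\ge u/3$.

\emph{Step 4: conclusion.} Let $\bar w_\ell=\E(w_\ell\mid\mathcal F_{V-k})$. Apply
the Efron--Stein inequality \citep[Theorem~3.1]{BLM} to the $kd$ observations in
the last $k$ folds. By the symmetry of $w_\ell$ and \eqref{eq:energy},
\[
\sum_\ell\E(w_\ell-\bar w_\ell)^2\le\frac kV\sum_\ell\mathcal E(w_\ell,w_\ell)
\le\frac{16k}{\log V}\le\frac{u^2}{36}.
\]
Step 3, the Cauchy--Schwarz inequality and \eqref{eq:mass} now give
\[
\frac u3\le\sum_\ell\E\big[P(S_\ell\mid\mathcal F_{V-k})\,\bar w_\ell\big]
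+\sum_\ell\E\big[\Ind_{S_\ell}(w_\ell-\bar w_\ell)\big]\le\sqrt{2B_k}+\frac u6 .
\]
Hence $B_k\ge u^2/72$.
\end{proof}

The next inequality is of a known type \citep{Talagrand,BG}. We include the
standard induction for the form we need.

\begin{lemma}\label{lem:iso}
Let $M$ be a $[0,1]$-valued function of $\nu$ independent blocks. Let $x^{(b)}$
be $x$ with block $b$ redrawn, and put
$\Gamma_bM(x)=\E[\{M(x^{(b)})-M(x)\}_+^2\mid x]$. Then
\[
\Var M\le\sqrt{3/2}\ \E\Big(\sum_{b=1}^\nu\Gamma_bM\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $U(z)=z(1-z)$, so that $\Var M=U(\E M)-\E U(M)$. It suffices to prove
\begin{equation}\label{eq:bob}
U(\E M)\le\E\Big\{U(M)^2+\tfrac32\sum_b\Gamma_bM\Big\}^{1/2}.
\end{equation}
For $\nu=1$, the bounds $U\le1/4$ and $\Gamma_1M\le1$ give
$U(M)^2+\frac32\Gamma_1M\ge\{U(M)+\Gamma_1M\}^2$. Since $\E\Gamma_1M=\Var M$,
this proves \eqref{eq:bob}.

For $\nu>1$, let $\E_\nu$ integrate out the last block, and apply the induction
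hypothesis to $\bar M=\E_\nu M$. The case $\nu=1$ and the convexity of
$M\mapsto(\sum_{b<\nu}\Gamma_bM)^{1/2}$ give
\[
U(\bar M)\le\E_\nu\big\{U(M)^2+\tfrac32\Gamma_\nu M\big\}^{1/2},\qquad
\Big(\sum_{b<\nu}\Gamma_b\bar M\Big)^{1/2}\le\E_\nu\Big(\sum_{b<\nu}\Gamma_bM\Big)^{1/2}.
\]
Jensen's inequality for the Euclidean norm on $\mathbb R^2$ completes the step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agree}]
(a) The inequality of \citet{Finner} implies that
$\E\prod_vh_v\le\prod_v(\E h_v^{V-1})^{1/(V-1)}$ for nonnegative functions $h_v$
of $V$ independent variables such that $h_v$ does not depend on the $v$th. Apply
it to the folds and the indicators that $f=\ell$. It gives
$P(S_\ell)\le P(f=\ell)^{V/(V-1)}\le p^{1/(V-1)}P(f=\ell)$. Now sum over $\ell$.

(b) We may assume $u>0$ and $p<1$. If $V<(9/u)^8$, part (a) gives
\[
\log(1/p)\le V\log(1/u)\le8\log^2(9/u)\,V/\log V .
\]
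Otherwise combine Lemmas~\ref{lem:upper} and~\ref{lem:lower}, noting that
$k+1\ge u^2\log V/576$. Either $\log(1/p)\le2\log(72/u^2)$, or
$u^4\log(1/p)\le CV/\log V$. Since $V/\log V\ge1$, each case gives (b).

(c) Let $f$ take values in $\{0,1\}$, and put $\delta=1-u$. By (a),
$\delta\ge1-(2/3)^{1/(V-1)}$. So we may assume that $V$ exceeds any given
universal constant, in particular that $V\ge256$. We may also assume
$\delta\le1/200$.

Let $k=\lfloor\frac18\log_2V\rfloor$, so that $4^k\le V^{1/4}$. Split each fold
into $2k$ blocks of size at most $d/k$, giving $\nu=2kV$ blocks. Let $\mathsf K$
be the Markov operator that redraws a uniformly chosen block. Define
\[
M_0=s_1,\qquad M_{j+1}=M_j+\Big(\frac1\nu\sum_b\Gamma_bM_j\Big)^{1/2},\qquad
\Delta=\E M_k-\E M_0 .
\]
Since $\Gamma_bM_j\le(1-M_j)^2$, we have $M_j\le M_{j+1}\le1$. We bound $\Delta$
from both sides.

For the upper bound, $\nu^{-1}\sum_b\Gamma_bM_j\le\mathsf K(M_j^2)$. So
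$M_{j+1}^2\le4\bar{\mathsf K}(M_j^2)$, where
$\bar{\mathsf K}=(\mathrm{Id}+\mathsf K)/2$. The operator $\bar{\mathsf K}^k$
redraws at most $d$ coordinates, chosen independently of $x$. By
Lemma~\ref{lem:overlap}(b) and (c),
\[
\E[s_0M_k^2]\le4^k\,\E[s_0\,\bar{\mathsf K}^ks_1]\le4^k\cdot2\kappa\le16\,\delta V^{-3/4}.
\]
Therefore $\E[s_0M_k]\le4(\delta V^{-3/4})^{1/2}\le2\delta+2V^{-3/4}$, and
\begin{equation}\label{eq:gain}
\Delta\le\E(1-s_0)+\E[s_0M_k]-\E s_1\le3\delta+2V^{-3/4}.
\end{equation}

For the lower bound, let $q=\E s_1$. It is within $\delta$ of
$P(f=1)\in[1/3,2/3]$, so $q(1-q)\ge2/9-\delta$. Also
$\E[s_1(1-s_1)]\le\E[s_1s_0]+\delta\le\kappa+\delta\le2\delta$. For $j\le k$,
these bounds and \eqref{eq:gain} give
\[
\Var M_j\ge\E s_1^2-(q+\Delta)^2\ge q(1-q)-2\delta-2\Delta
\ge\frac29-9\delta-4V^{-3/4}\ge\frac1{10}.
\]
By Lemma~\ref{lem:iso}, each of the $k$ steps raises $\E M_j$ by at least
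$1/(10\sqrt{3kV})$. Thus $\Delta\ge\sqrt{k/(300V)}$. Comparing with
\eqref{eq:gain} gives $\delta\ge c\gamma_V$ for all large $V$.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:examples} (Construction of the Examples)}

\begin{proof}[Proof of Lemma~\ref{lem:steady}]
(a) Let $G_1,\dots,G_K$ be the full-sample scores, with perturbations
$\varepsilon_{l,v}$ as in \eqref{eq:score}. The variables
$R_l=\max_v|\varepsilon_{l,v}|/\rho$ are i.i.d.\ and independent of the $G_l$.
Each is a $\sqrt{2/V}$-Lipschitz function of standard normal variables, with mean
at most $C\gamma_V$. By Gaussian concentration, $\E R_l^2\le C\gamma_V^2$ and
$\E e^{bR_l}\le\exp(C\gamma_Vb+b^2/V)$ for $b>0$.

The normal hazard rate is increasing, and at $z$ it is at most $b=1+|z|$. Hence,
for $r\ge0$,
\[
\bar\Phi(z+r)\ge\bar\Phi(z)\{1-r(b+r)\},\qquad\bar\Phi(z-r)\le\bar\Phi(z)e^{br}.
\]
Take expectations with $r=R_l$. For every real $z$ we obtain
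\begin{equation}\label{eq:ratio}
P(G_l-R_l>z)\ge\{1-C\gamma_V(1+|z|)\}\,P(G_l+R_l>z).
\end{equation}
This follows from the moment bounds when $\gamma_Vb\le1$, and is trivial
otherwise.

Let $T_l=\max_{l'\ne l}(G_{l'}+R_{l'})$, which is independent of $(G_l,R_l)$. If
$G_l-R_l>T_l$, then $\Lambda_K$ is steady with value $l$. Almost surely, exactly
one $l$ has $G_l+R_l>T_l$. Apply \eqref{eq:ratio} given $T_l$ and sum over $l$:
\[
P(\Lambda_K\text{ is steady})\ge1-C\gamma_V\big(1+\E\max_l|G_l+R_l|\big)
\ge1-C\gamma_V\sqrt{\log K}.
\]
The sign $S$ behaves as $\Lambda_2$ does, because $(G_1-G_2)/\sqrt2$ has the same
joint law over the $V+1$ samples as a score. If $N$ is not steady, then for some
$j$ the first $j-1$ full-sample scores are negative and the sign of the $j$th is
not steady. This has probability at most $\sum_j2^{1-j}C\gamma_V=2C\gamma_V$.

(b) Let $Y_l=d\min_iE_{il}$. It is exponential with rate $V$ on the full sample
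and with rate $V-1$ on each leave-fold-out sample. Deleting a fold can only
increase it. Choose $a$ with $e^{-(V-1)a}=1/(2KV)$. Then $\Lambda_K^*$ is steady
with value $l$ if $Y_l>a$ on the full sample and, for every $l'\ne l$,
$Y_{l'}\le a$ on every leave-fold-out sample. These two events are independent.
The first has probability $e^{-Va}$, and by a union bound the second has
probability at least $1/2$. Summing over $l$ gives
\[
P(\Lambda_K^*\text{ is steady})\ge\frac K2(2KV)^{-V/(V-1)}
=\frac{(2KV)^{-1/(V-1)}}{4V}\ge\frac{K^{-1/(V-1)}}{16V},
\]
since $(2V)^{1/(V-1)}\le4$.
\end{proof}

\end{document}
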